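\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[When can a quadratic form be studentized?]{When can a quadratic form be studentized? Sparse regression directions, with applications to group effects and worker--firm data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regressions with many regressors, quadratic-form statistics are studentized by cross-fit or leave-three-out variance estimators, each under its own restriction on the design. We ask which restriction is really needed. We assume independent errors with bounded fourth moments and variances bounded away from zero, bounded means, and leverages bounded away from one. In the linear model, the variance of the statistic has an unbiased estimator if and only if the estimand vanishes on every regression direction that involves at most three observations. When the effective rank of the weights diverges, a quantitative form of this condition is sufficient for consistent variance estimation in every design. It is also necessary, whatever the estimator, in two settings. One is the exactly linear model on designs whose residual maker has no small nonzero eigenvalue on any three observations. The other is the approximately linear model on an arbitrary design with balanced weights, which covers every statistic of effective rank proportional to the sample size. The estimator that attains these limits is a leave-two-out jackknife. Given the leverages, a randomized version is consistent with a number of matrix--vector products that grows arbitrarily slowly.
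\end{abstract}

\maketitle

\section{Introduction}

Variance components, jackknife instrumental-variable statistics and tests of many restrictions all rest on quadratic forms in the outcomes. Removing the diagonal makes such a form unbiased under heteroskedasticity, and this asks only that no observation have leverage one. The standard error is harder to obtain, because the variance of the form involves products of unknown means and unknown error variances.

There are two main solutions. The cross-fit estimator of Mikusheva and Sun (2022) and Sunada, Matsushita and Otsu (2026) is cheap. It targets the part of the variance that is present under the null, and under non-vanishing drift it needs weights that are not concentrated on a few pairs. The leave-three-out estimator of Anatolyev and S{\o}lvsten (2023) allows concentrated weights. It needs the design to keep full rank after any three observations are deleted, which one small cell is enough to prevent. It also sums over all triples, and Sunada et al.\ (2026) omit it from their application for that reason. These results leave open whether a failure of both conditions is a defect of the estimators or a limit on what the data can reveal.

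We show that the answer is governed by the regression directions that move at most three observations, and by the value the estimand takes on them. The dummy of a cell with two or three members is such a direction. These directions may be as numerous as one likes. They matter only to the extent that the estimand is nonzero on them, which we measure by an index $\Lambda$ that depends on the regressors and the weights alone.

There are three main results. All assume independent errors with bounded fourth moments and non-degenerate variances, bounded means, and leverages bounded away from one. First, in the linear model an unbiased variance estimator exists if and only if the index is zero, in every design and at every sample size (Theorem \ref{thm:unb}).

Second, suppose the effective rank of the weights diverges. Then the variance can be estimated consistently if the index, extended to sparse directions close to the regression space, is negligible (Theorems \ref{thm:risk} and \ref{thm:iff}). We prove the converse for the exactly linear model when the three-observation submatrices of the residual maker have no small nonzero eigenvalues. For the approximately linear model we prove it on arbitrary designs, provided the weights are balanced across observations. When the condition fails in these settings, no estimator is uniformly consistent. Moreover, no uniformly valid interval centered at the statistic matches the length of the interval that uses the true variance.

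Third, once the leverages are known, consistency costs only an arbitrarily slowly growing number of matrix--vector products (Theorem \ref{thm:fast}). For leave-out variance components each product is a few regressions, and no $n\times n$ matrix is formed.

The positive results come from one construction. For each pair of observations we delete the pair, recompute an unbiased version of the statistic, and multiply the change by the contribution of that pair. Leave-three-out residuals enter when the statistic is recomputed. In this arrangement, the coefficient of a residual that does not exist is exactly the value of the estimand on the direction responsible. A moment-matching argument shows that the same values obstruct every other estimator.

The non-concentration and leave-three-out conditions are both special cases of ours. With group effects, the leave-out estimator of their sum of squares has a consistent standard error if and only if the share of groups with at most three members tends to zero. In worker--firm data, workers observed only twice are no obstacle for the variance of firm effects or the worker--firm covariance, provided the firm contrasts are stable under deletion of three observations.

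The paper belongs to the literature on leave-out inference. Kline, Saggio and S{\o}lvsten (2020) introduced the leave-out estimator of variance components, with split-sample standard errors. Anatolyev and S{\o}lvsten (2023) introduced leave-three-out estimation, whose algebra we use throughout, and Yap (2025) carried it to instrumental variables with heterogeneous effects. The first two papers turn to upward-biased estimators when their design conditions fail. Koles\'ar, Min, Wang and Zhang (2026) allow clusters and two outcomes, which we do not. They give a consistent leave-three-clusters-out estimator, and a leave-two-clusters-out estimator that is conservative in general, as the classical jackknife is (Efron and Stein, 1981). These papers and Sunada et al.\ (2026) are the closest to ours, and all of them give sufficient conditions. Yap (2026) proves an impossibility result for a different problem, the variance of a sum with heterogeneous means.

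Several tools are borrowed. The degree argument behind Theorem \ref{thm:unb} goes back to Halmos (1946), and the theory of power ideals contains an algebraic counterpart of that theorem (Ardila and Postnikov, 2010). Priors with matching moments are used as in Lepski, Nemirovski and Spokoiny (1999). Sampling by squared row norms follows Frieze, Kannan and Vempala (2004).

Section \ref{sec:gen} states the general theory and Section \ref{sec:app} the applications. The proofs are in the Appendix. The paper is theoretical, and we have not tried to optimize constants.

\section{General result} \label{sec:gen}

Let $y_i=\mu_i+e_i$ for $i=1,\ldots,n$. Let $X$ be a nonrandom regressor matrix, $P$ the projection onto $\col(X)$, and $M=I-P$. We study
\[
Q_n=\sum_{i=1}^n\sum_{j\ne i}a_{ij}y_iy_j=y'Ay,
\]
where $A\neq0$ is nonrandom and symmetric with zero diagonal. The mean of $Q_n$ is $\theta=\mu'A\mu$. With $g=A\mu$ and $\sigma_i^2=\E[e_i^2]$, its variance under independent errors is
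\begin{equation}
V=4\sum_{i=1}^n\sigma_i^2g_i^2+2\sum_{i=1}^n\sum_{j\ne i}a_{ij}^2\sigma_i^2\sigma_j^2.\label{eq:V}
\end{equation}
We call $\omega=M\mu$ the approximation error, and the model is \emph{exactly linear} if $\omega=0$. In that case every quadratic form in the identified coefficients equals $\mu'B\mu$ for a symmetric $B=PBP$. Its leave-out estimator (Kline et al., 2020) is $Q_n$ with $A=B-(DM+MD)/2$ and $D=\operatorname{diag}(B_{ii}/M_{ii})$.

Fix any constants $0<c\le1/4$ and $C\ge16$. The following assumption is in force throughout.

\begin{assumption} \label{as:gen}
The errors are independent, and for every $i$, $\E[e_i]=0$, $\sigma_i^2\ge c$, $\E[e_i^4]\le C$, $|\mu_i|\le C$ and $M_{ii}\ge c$.
\end{assumption}

\textbf{Notation}. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We scale $A$ so that $\|A\|=1$ and put
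\[
\rho_i^2=\sum_ja_{ij}^2\le1,\qquad\bar\rho=\max_i\rho_i,\qquad r=\sum_i\rho_i^2,\qquad\Omega=\sum_i(\bar\rho^2+g_i^2)\omega_i^2.
\]
Thus $r$ is the effective rank of $A$ and $\Omega$ is a weighted measure of approximation error. We write $\hat u=My$ and $\hat g=Ay$. Sets used as subscripts select subvectors and submatrices. The symbol $\lesssim$ hides a factor depending only on $c$ and $C$, and $p$ is an absolute constant that may increase from line to line. By \eqref{eq:V}, $V\asymp r+\|g\|^2$.

\medskip

Call a vector \emph{sparse} if it has at most three nonzero entries. For $t\ge0$ define
\begin{equation}
\Lambda(t)=\max\sum_s(v_s'Av_s)^2,\label{eq:Lambda}
\end{equation}
where the maximum is over families of sparse unit vectors $v_s$ with disjoint supports and $\|Mv_s\|\le t$. The empty family is allowed, and $0\le\Lambda(t)\le r$. At $t=0$ the vectors lie in $\col(X)$, and $v_s'Av_s$ is the value of $\theta$ at $\mu=v_s$.

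The estimator has two thresholds $\eta,\zeta\ge0$. A pair $J=\{j,k\}$ is \emph{retained} if $\lambda_{\min}(M_{JJ})>\eta^2$ and \emph{discarded} otherwise. Let $J$ be a retained pair or a singleton, and let $i\notin J$. Let $w_{iJ}$ be the vector equal to $1$ at $i$, to $-M_{JJ}^{-1}M_{Ji}$ on $J$, and to zero elsewhere. Set
\[
\delta_{iJ}=w_{iJ}'Mw_{iJ},\qquad d_{iJ}=w_{iJ}'Aw_{iJ},\qquad\psi_{iJ}=\frac{d_{iJ}\,w_{iJ}}{\max(\delta_{iJ},\zeta^2)}.
\]
A ratio with zero denominator is read as zero, and the subscript $i\{j\}$ is shortened to $ij$. For a retained pair, $b_J=M_{JJ}^{-1}\hat u_J$ holds the two leave-two-out prediction errors. We propose
\begin{equation}
\hat V=\sum_{\substack{j\ne k\\ J\text{ retained}}}a_{jk}y_jy_kD_J,\qquad D_J=2\hat g_J'b_J-b_J'A_{JJ}b_J+\sum_{i\notin J}y_i\,\psi_{iJ}'\hat u.\label{eq:Vhat}
\end{equation}
Here and below, sums over $j\ne k$ run over ordered pairs and $J=\{j,k\}$.

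The first two terms of $D_J$ are the fall in $Q_n$ when $y_j$ and $y_k$ are replaced by their predictions from the other observations. This replacement gives the quadratic form diagonal entries $d_{iJ}$, and the last term corrects for them. The fraction left uncorrected is $\phi(\delta_{iJ})$, where $\phi(\delta)=1-\delta/\max(\delta,\zeta^2)$.

\begin{lem} \label{lem:bias}
In the exactly linear model,
\begin{align}
\E[\hat V]-V={}&-2\sum_{\substack{j\ne k\\J\text{ discarded}}}a_{jk}\bigl(\sigma_j^2g_j\mu_k+\sigma_k^2g_k\mu_j+a_{jk}\sigma_j^2\sigma_k^2\bigr)\label{eq:bias}\\
&-\sum_{\substack{j\ne k\\J\text{ retained}}}\sum_{i\notin J}a_{jk}\mu_j\mu_k\sigma_i^2\,d_{iJ}\,\phi(\delta_{iJ}).\nonumber
\end{align}
\end{lem}

At $\eta=\zeta=0$, each term of \eqref{eq:bias} is a multiple of $v'Av$ for a sparse $v\in\col(X)$. The first theorem says that no other estimator can get around these values.

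\begin{thm} \label{thm:unb}
Consider the exactly linear distributions that satisfy Assumption \ref{as:gen}. An estimator of $V$ that is unbiased on this class exists if and only if $\Lambda(0)=0$, and then $\hat V$ with $\eta=\zeta=0$ is one. In general, every estimator has maximal absolute bias at least $\Lambda(0)/2520$ on the class.
\end{thm}

To study the variance of $\hat V$, we split it into a leading term and corrections whose coefficients are absolutely summable. Set $b_J=0$ and $\psi_{iJ}=0$ for discarded $J$, and write $b_J=(b_j,b_k)'$. For a set $T$ of three observations, let $\sum^{*}$ run over its six orderings $(i,j,k)$. Define
\begin{align*}
U_{jk}&=a_{jk}y_jy_k\Bigl\{4\hat g_j\Bigl(b_j-\frac{\hat u_j}{M_{jj}}\Bigr)-2a_{jk}b_jb_k\Bigr\}+2y_jy_k(\hat g_j-a_{jk}y_k)\psi_{kj}'\hat u,\\
U_T&=\sum\nolimits^{*}a_{jk}y_iy_jy_k(\psi_{iJ}-\psi_{ij}-\psi_{ik})'\hat u,\\
K_{jik}&=|a_{ij}M_{ij}|\,|a_{jk}|\,(|M_{ik}|+|M_{jk}|)+a_{ij}^2M_{jk}^2,\qquad K_T=\sum\nolimits^{*}K_{jik}.
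\end{align*}

\begin{lem} \label{lem:exp}
Let $0<\zeta\le\eta\le c/2$. Then
\begin{equation}
\hat V=4\sum_{j=1}^n\frac{\hat g_j^2y_j\hat u_j}{M_{jj}}+\sum_{j\ne k}U_{jk}+\sum_TU_T.\label{eq:exp}
\end{equation}
Each $U_{jk}$ is a linear combination of monomials of types (i) and (ii), and each $U_T$ of monomials of type (iii):
\begin{itemize}
\item[(i)] $y_jy_k\hat g_j\hat u_l$ with $l\in\{j,k\}$, with coefficient $\lesssim\zeta^{-p}|a_{jk}M_{jk}|$ in modulus;
\item[(ii)] $y_jy_kxx'$ with $x,x'\in\{y_k,\hat u_j,\hat u_k\}$, with coefficient $\lesssim\zeta^{-p}a_{jk}^2$ in modulus;
\item[(iii)] $y_iy_jy_k\hat u_l$ with $l\in T=\{i,j,k\}$, with coefficient $\lesssim\zeta^{-p}K_T$ in modulus.
\end{itemize}
Moreover, $G_l=\rho_l^2+\sum_{T\ni l}K_T$ satisfies $\max_lG_l\lesssim\bar\rho^2$ and $\sum_lG_l\lesssim r$.
\end{lem}

Call the design \emph{separated} if every nonzero eigenvalue of $M_{TT}$ is at least $c$ whenever $|T|\le3$. The leave-three-out condition of Anatolyev and S{\o}lvsten (2023) excludes zero eigenvalues as well. Separation allows any number of them.

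\begin{thm} \label{thm:risk}
Suppose $\Omega\le V$. In every design, for $0<\eta\le c/2$ and $0<\zeta\le\eta^6$,
\[
\E\Bigl|\frac{\hat V}{V}-1\Bigr|\lesssim\sqrt{\frac{\Lambda(\eta)}{V}}+\eta^{-p}\sqrt{\frac{\Lambda(\zeta)}{V}}+\eta+\frac{\max_i|g_i|}{\sqrt V}+\zeta^{-p}\sqrt{\frac{1+\Omega}{V}}.
\]
In a separated design all these thresholds give the same estimator as $\eta=\zeta=0$, and
\[
\E\Bigl|\frac{\hat V}{V}-1\Bigr|\lesssim\Bigl(\frac{\Lambda(0)+1+\max_ig_i^2+\Omega}{V}\Bigr)^{1/2}.
\]
\end{thm}

Now take a sequence of designs and weights with $r\to\infty$. The condition of interest is
\begin{equation}
\lim_{t\downarrow0}\;\limsup_{n\to\infty}\frac{\Lambda(t)}{r}=0.\tag{S}\label{eq:S}
\end{equation}
Let $\mathcal P_n(\epsilon)$ be the set of distributions that satisfy Assumption \ref{as:gen} and $\max_ig_i^2+\Omega\le\epsilon V$. The \emph{approximately linear model} uses the classes $\mathcal P_n(\epsilon_n)$ with $\epsilon_n\to0$. The \emph{exactly linear model} uses their subclasses with $\omega=0$. The bound on $\max_ig_i^2$ is the usual Lindeberg condition for the linear part of $Q_n$.

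We call the weights \emph{balanced} if $n\bar\rho^2=O(r)$. This is automatic when $r$ is proportional to $n$. With balanced weights, $\max_i|\omega_i|\to0$ is enough for $\Omega=o(V)$.

Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ standard normal quantile. In either model we use the following two terms, in which randomized procedures are allowed and limits are uniform over the class.
\begin{itemize}
\item $V$ is \emph{estimable} if for every $\epsilon_n\to0$ there is an estimator whose ratio to $V$ tends to one in probability.
\item The \emph{oracle length is attainable} if for every $\epsilon_n\to0$ there is a statistic $\ell_n\le\{1+o_p(1)\}z\sqrt V$ such that $Q_n\pm\ell_n$ covers $\theta$ with limiting probability at least $1-\alpha$.
\end{itemize}

\begin{thm} \label{thm:iff}
Suppose $r\to\infty$.
\begin{itemize}
\item[(a)] If \eqref{eq:S} holds, then in both models $V$ is estimable and the oracle length is attainable. Both are achieved by $\hat V$ with suitable deterministic thresholds.
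\item[(b)] In the exactly linear model, either property implies $\Lambda(0)=o(r)$. For separated designs this is equivalent to \eqref{eq:S}, and one may take $\eta=\zeta=0$.
\item[(c)] In the approximately linear model with balanced weights, either property implies \eqref{eq:S}, whatever the design.
\end{itemize}
\end{thm}

\begin{rem}
Condition \eqref{eq:S} is therefore necessary and sufficient for separated designs, and for the approximately linear model with balanced weights. Outside these cases we prove that \eqref{eq:S} is sufficient and that $\Lambda(0)=o(r)$ is necessary, and we do not close the gap between the two. The gap concerns sparse vectors that are close to $\col(X)$ without belonging to it. $\blacksquare$
\end{rem}

We turn to computation. The first sum in \eqref{eq:exp} needs only $\hat g$, $\hat u$ and the leverages. The other two can be sampled. Draw independent vectors $\xi_1,\xi_2,\xi_3\sim N(0,I_n)$, put $S_j=\sum_{l=1}^3(A\xi_l)_j^2$, and let $\pi_j=S_j/\sum_iS_i$. Then draw $j$ with probability $\pi_j$, followed by $i$ and $k$ with probabilities
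\[
\pi_{i|j}=\frac12\Bigl(\frac{a_{ij}^2}{\rho_j^2}+\frac{M_{ij}^2}{M_{jj}}\Bigr),\qquad\pi_{k|ji}=\frac13\Bigl(\frac{a_{jk}^2}{\rho_j^2}+\frac{M_{jk}^2}{M_{jj}}+\frac{M_{ik}^2}{M_{ii}}\Bigr).
\]
With $T=\{i,j,k\}$, record
\[
R=\frac{U_{ji}}{\pi_j\pi_{i|j}}+\frac{K_{jik}}{K_T}\cdot\frac{U_T}{\pi_j\pi_{i|j}\pi_{k|ji}},
\]
where a term is zero if two of its indices coincide. One draw uses only columns $j$ and $i$ of $A$ and of $M$, and the leverages. Let $\tilde V$ be the first sum in \eqref{eq:exp} plus the average of $N$ independent draws of $R$, all made with the same $\xi_1,\xi_2,\xi_3$.

\begin{thm} \label{thm:fast}
Given the diagonal of $M$, the estimator $\tilde V$ requires $4N+5$ products of $A$ or $M$ with a vector and $O(nN)$ further operations. If $\Omega\le V$ and $0<\zeta\le\eta\le c/2$, then
\[
\frac{\tilde V-\hat V}{V}=O_p\Bigl(\zeta^{-p}\bigl\{N^{-1/4}+(\Omega/V)^{1/2}\bigr\}\Bigr),
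\]
uniformly over designs and distributions. With bounded sixth moments, $N^{-1/4}$ improves to $N^{-1/2}$. For every sequence $N\to\infty$, Theorem \ref{thm:iff}(a) holds with $\tilde V$ in place of $\hat V$.
\end{thm}

In a separated design the thresholds can be held fixed. In the exactly linear model, the number of products needed to approximate $\hat V$ within a given fraction of $V$ is then independent of $n$.

\section{Applications} \label{sec:app}

\subsection{Weights that are not concentrated}

The overidentification statistic studied by Sunada et al.\ (2026) has weights $a_{ij}\propto P_{ij}$, where $P$ has rank $K$. Under the alternative they assume $\sum_{i\ne j}P_{ij}^4=o(K)$.

\begin{prop} \label{prop:diffuse}
If $t^2\le c/2$, then $\Lambda(t)\le(4/c)^4\sum_{i\ne j}P_{ij}^4$ for every $A$. In particular, \eqref{eq:S} holds if $a_{ij}\propto P_{ij}$, $K\to\infty$ and $\sum_{i\ne j}P_{ij}^4=o(K)$.
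\end{prop}

Non-concentration thus works by making sparse directions rare. The cross-fit estimator recovers the second term of \eqref{eq:V}, which is what a test of $\mu=0$ needs. For observed $y$, Theorem \ref{thm:iff} recovers both terms and so gives a confidence interval for $\theta$.

\subsection{Group effects}

Let $X$ consist of the dummies of $H$ groups, each with at least two members. The leave-out estimator of $\theta=\sum_i\mu_i^2$ has $a_{ij}=1/(n_h-1)$ when $i\ne j$ belong to a group of size $n_h$, and $a_{ij}=0$ otherwise. Let $H_3$ be the number of groups with two or three members.

\begin{prop} \label{prop:group}
The design is separated, $H\le r\le2H$, and $\Lambda(0)=H_3$. Hence, in the exactly linear model with $H\to\infty$, $V$ is estimable if and only if $H_3/H\to0$. The same is true of attainability of the oracle length.
\end{prop}

\subsection{Nuisance effects and worker--firm data}

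Sparse directions are often plentiful but confined to nuisance regressors. Write $X=[W\;Z]$, and suppose the estimand vanishes whenever $\mu\in\col(W)$, that is, $W'AW=0$. It may still involve products of coefficients on $W$ with coefficients on $Z$. A \emph{contrast} is a function $h'\mu$ with $h\in\col(X)$ and $W'h=0$.

\begin{prop} \label{prop:nuis}
Let $W'AW=0$. Suppose that after any three observations are deleted, every contrast remains identified and its least-squares variance under homoskedasticity rises by a factor of at most $\kappa$. Then
\[
\Lambda(t)\le4\kappa t^2r\qquad\text{for all }t\ge0.
\]
If $\kappa$ is bounded and $r\to\infty$, then \eqref{eq:S} holds. In the exactly linear model, $\hat V$ with $\eta=1/\log\log r$ and $\zeta=1/\log r$ is then uniformly consistent.
\end{prop}

With $W$ empty the hypothesis is the leave-three-out condition. With $Z$ empty there are no contrasts, which is the case of a test statistic whose null has been imposed. The cases in between are the ones that arise for variance components.

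Let $\mu_i$ be the sum of a worker effect and a firm effect. View the observations as the edges of a connected graph on workers and firms. The variance of firm effects across observations and the covariance of worker and firm effects both vanish when all firm effects are equal. Proposition \ref{prop:nuis} applies to both, with $W$ the worker dummies. It asks for stability of the firm contrasts only, so every worker may be observed just twice. For unbiasedness the criterion depends on the graph alone.

\begin{prop} \label{prop:akm}
Let $Q_n$ be unbiased for the variance of firm effects in the exactly linear worker--firm model. Its variance has an unbiased estimator if and only if no two firms can be disconnected by deleting at most three observations. The same condition is sufficient when the estimand is the worker--firm covariance.
\end{prop}

Exchanging workers and firms gives the criterion for the variance of worker effects. With two or more workers, it fails as soon as one of them has at most three observations.

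\appendix

\section{Proofs for Section \ref{sec:gen}}

Put $\nu_j=|g_j|+\rho_j$, so that $\|\nu\|^2\asymp V$. Let $\hat V^\circ$ be $\hat V$ with $\hat u$ replaced by $Me$. The two agree when $\omega=0$. We often use $\sum_kM_{jk}^2=M_{jj}\le1$. We also use the following consequence of greedy coloring: if each index belongs to at most $m$ members of a collection of sets of size at most three, the collection splits into at most $3m$ families of disjoint sets.

\subsection{Proof of Lemma \ref{lem:bias}}

We prove \eqref{eq:bias} for $\hat V^\circ$ and arbitrary $\mu$. For a retained $J$, let $\tilde y$ be $y$ with $y_J$ replaced by $y_J-b_J$. Since $b_J=e_J+M_{JJ}^{-1}\sum_{i\notin J}M_{Ji}e_i$,
\[
\tilde y=\mu+\sum_{i\notin J}w_{iJ}e_i,\qquad Q_n-D_J=\tilde y'A\tilde y-\sum_{i\notin J}y_i\psi_{iJ}'Me.
\]
The vector $Mw_{iJ}$ vanishes on $J$ and has $i$th entry $\delta_{iJ}$. Therefore $Q_n-D_J$ does not depend on $e_j$ or $e_k$, and its mean is $\theta+\sum_{i\notin J}\sigma_i^2d_{iJ}\phi(\delta_{iJ})$. It follows that
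\[
\E[y_jy_kD_J]=\Cov(y_jy_k,Q_n)-\mu_j\mu_k\sum_{i\notin J}\sigma_i^2d_{iJ}\phi(\delta_{iJ}).
\]
From $Q_n-\theta=2g'e+e'Ae$ we get
\[
\Cov(y_jy_k,Q_n)=2(\sigma_j^2g_j\mu_k+\sigma_k^2g_k\mu_j+a_{jk}\sigma_j^2\sigma_k^2).
\]
The result follows from $V=\sum_{j\ne k}a_{jk}\Cov(y_jy_k,Q_n)$.

\subsection{Proof of Theorem \ref{thm:unb}} \label{app:unb}

Suppose $\Lambda(0)=0$ and $\eta=\zeta=0$. A discarded pair supports a nonzero $v$ with $Mv=0$. Both entries of $v$ are nonzero because $M$ has positive diagonal, so $0=v'Av=2a_{jk}v_jv_k$ gives $a_{jk}=0$. If $\phi(\delta_{iJ})\neq0$, then $Mw_{iJ}=0$ and so $d_{iJ}=0$. Every term of \eqref{eq:bias} vanishes.

For the lower bound we construct two priors, allowing any $t\ge0$ for later use. Let $v_1,\ldots,v_m$ attain \eqref{eq:Lambda} and set $\mu=\sum_s\beta_sv_s$. Under prior $0$ the $\beta_s$ are independent and uniform on $[-1/2,1/2]$. Under prior $1$ they are independent with density $1+L_4(2\beta)/2$ on that interval, where $L_4$ is the fourth Legendre polynomial. This density is symmetric and lies between $1/2$ and $3/2$. The first three moments of the two priors agree, and the fourth is larger under prior $1$ by
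\[
\frac1{64}\int_{-1}^1x^4L_4(x)\,dx=\frac1{1260}.
\]

Given $\beta$, let the $y_i\in\{-1,1\}$ be independent with means $\mu_i$. The supports are disjoint, so $|\mu_i|\le1/2$ and Assumption \ref{as:gen} holds. The likelihood $\prod_i(1+\mu_iy_i)/2$ has degree at most three in each $\beta_s$. Hence $y$ has the same marginal distribution under both priors.

Let $\E_0$ and $\E_1$ denote expectations under the priors, and put $V_0=\E_0[V]$ and $V_1=\E_1[V]$. We have $V=\E[Q_n^2\mid\beta]-\theta^2$ and $\E_0[Q_n^2]=\E_1[Q_n^2]$. The only monomials of $\theta^2$ whose expectations differ are the $\beta_s^4$, with coefficients $(v_s'Av_s)^2$. Thus
\begin{equation}
V_0-V_1=\Lambda(t)/1260.\label{eq:gap}
\end{equation}
At $t=0$ both priors are supported on the exactly linear class. Any estimator has the same mean under the two, so its average bias under one of them is at least $\Lambda(0)/2520$ in modulus.

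\subsection{Proof of Lemma \ref{lem:exp}}

\subsubsection*{Step 1. Discarded pairs}

A discarded pair supports a unit vector $v$ with $\|Mv\|\le\eta\le c/2$. Label it so that $|v_j|\ge|v_k|$. The $j$th entry of $Mv$ gives $|M_{jk}v_k|\ge c/\sqrt2-c/2\ge c/5$. Hence $|M_{jk}|\gtrsim1$ and $|a_{jk}|\lesssim|v'Av|$. Each index therefore lies in boundedly many discarded pairs, and
\begin{equation}
\sum_{J\text{ discarded}}a_{jk}^2\lesssim\Lambda(\eta).\label{eq:disc}
\end{equation}

\subsubsection*{Step 2. The identity and the pair terms}

By symmetry in $j$ and $k$, the term $2\hat g_J'b_J$ in \eqref{eq:Vhat} may be replaced by $4\hat g_jb_j$. Also $b_J'A_{JJ}b_J=2a_{jk}b_jb_k$. Add and subtract $\hat u_j/M_{jj}$ from $b_j$ in the first of these, and $\psi_{ij}+\psi_{ik}$ from $\psi_{iJ}$. The identities $\sum_ka_{jk}y_k=\hat g_j$ and $\sum_{k\ne i}a_{jk}y_k=\hat g_j-a_{ij}y_i$ then give \eqref{eq:exp}.

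In this step and the next, $O(\cdot)$ hides a factor $\lesssim\zeta^{-p}$. For a retained pair $\det M_{JJ}\ge\eta^4$, so
\begin{equation}
M_{JJ}^{-1}=\operatorname{diag}(1/M_{jj},1/M_{kk})+O(|M_{jk}|).\label{eq:inv}
\end{equation}
Thus $b_j-\hat u_j/M_{jj}$ is a combination of $\hat u_j$ and $\hat u_k$ with coefficients $O(|M_{jk}|)$. By Step 1 this holds for discarded pairs too. Since $d_{kj}=-2a_{jk}M_{jk}/M_{jj}$, we have $\psi_{kj}=O(|a_{jk}M_{jk}|)$. This proves (i) and (ii).

\subsubsection*{Step 3. The triple terms}

Put $s=|M_{ij}M_{ik}|+|M_{ij}M_{jk}|+|M_{ik}M_{jk}|$. Let $J$ be retained and $(\lambda_j,\lambda_k)'=M_{JJ}^{-1}M_{Ji}$. By \eqref{eq:inv}, $\lambda_j=M_{ij}/M_{jj}+O(s)$, and likewise for $\lambda_k$. Also $\lambda_j\lambda_k=O(M_{ij}^2+M_{ik}^2)$. From $d_{iJ}=-2a_{ij}\lambda_j-2a_{ik}\lambda_k+2a_{jk}\lambda_j\lambda_k$ we obtain
\[
d_{iJ}-d_{ij}-d_{ik}=O(\tau),\qquad\tau=(|a_{ij}|+|a_{ik}|)s+|a_{jk}|(M_{ij}^2+M_{ik}^2).
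\]
Let $f_{iJ}=w_{iJ}/\max(\delta_{iJ},\zeta^2)=O(1)$. The difference $w_{iJ}-w_{ij}$ is $O(|M_{ik}|+|M_{jk}|)$. So are $\delta_{iJ}-\delta_{ij}$ and $f_{iJ}-f_{ij}$, because $\delta\mapsto1/\max(\delta,\zeta^2)$ is Lipschitz. The same holds with $j$ and $k$ exchanged. Hence
\[
\psi_{iJ}-\psi_{ij}-\psi_{ik}=(d_{iJ}-d_{ij}-d_{ik})f_{iJ}+d_{ij}(f_{iJ}-f_{ij})+d_{ik}(f_{iJ}-f_{ik})=O(\tau).
\]
For discarded $J$ the left side is $O(|a_{ij}M_{ij}|+|a_{ik}M_{ik}|)$, which is $O(\tau)$ because $|M_{jk}|\gtrsim1$. Each term of $|a_{jk}|\tau$ occurs in $K_{jik}$, $K_{jki}$, $K_{kij}$ or $K_{kji}$. This proves (iii).

\subsubsection*{Step 4. Summability}

Let $F$ be the matrix with entries $|a_{ij}M_{ij}|$. By Cauchy--Schwarz its $j$th row sum is at most $\rho_j$, so $\|F\|\le\bar\rho$. Similarly $\sum_kK_{jik}\le2F_{ij}\rho_j+a_{ij}^2$. The sum of this bound over $i$ is at most $3\rho_j^2$, and its sum over $j$ is at most $3\bar\rho^2$. For fixed $k$,
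\[
\sum_{i,j}K_{jik}\le\sum_{i,j}|M_{ik}|F_{ij}|a_{jk}|+\sum_j\rho_jF_{jk}+\sum_j\rho_j^2M_{jk}^2\le3\bar\rho^2.
\]
Both bounds on $G_l$ follow.

\subsection{Proof of Theorem \ref{thm:risk}}

\subsubsection*{Step 1. The bias of $\hat V^\circ$}

By \eqref{eq:disc} and Cauchy--Schwarz, the first sum in \eqref{eq:bias} is $\lesssim\sqrt{V\Lambda(\eta)}$.

Split the second sum according to whether $\delta_{ij}\le\eta^6$, or $\delta_{ik}\le\eta^6$, or neither. The first two cases do not overlap. Indeed, if both held, $w_{ij}-w_{ik}$ would be supported on $J$, with both squared entries at least $c/2$ and $\|M(w_{ij}-w_{ik})\|\le2\eta^3$. Then $\lambda_{\min}(M_{JJ})\le4\eta^6/c\le\eta^2$, and $J$ would be discarded.

\emph{Case $\delta_{ij}\le\eta^6$.} Fix $(i,j)$, which is then a discarded pair, and sum over the $k\neq i$ for which $J$ is retained. Put $h=Mw_{ij}$, so that $h_j=0$ and $\|h\|^2=\delta_{ij}$. Eliminating $j$ first and then $k$ gives
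\[
w_{iJ}=w_{ij}-\frac{h_k}{\delta_{kj}}w_{kj},\qquad\delta_{iJ}=\delta_{ij}-\frac{h_k^2}{\delta_{kj}},\qquad\delta_{kj}>\eta^2.
\]
Every entry of $A$ on $\{i,j,k\}$ is at most $\rho_i+\rho_j$ in modulus, and $|h_k|/\delta_{kj}\le1$. Therefore $|d_{iJ}-d_{ij}|\lesssim\eta^{-2}|h_k|(\rho_i+\rho_j)$, and
\begin{equation}
\sum_k|a_{jk}|\,|d_{iJ}-d_{ij}|\lesssim\eta^{-2}\|h\|\rho_j(\rho_i+\rho_j)\le\eta\rho_j(\rho_i+\rho_j).\label{eq:tail}
\end{equation}

Next, $\sum_k|\phi(\delta_{iJ})-\phi(\delta_{ij})|\lesssim1$. This is trivial if $h=0$. Otherwise, checking the cases $\delta_{ij}\le\zeta^2$ and $\delta_{ij}>\zeta^2$ shows that
\[
0\le\phi(\delta_{iJ})-\phi(\delta_{ij})\le1-\frac{\delta_{iJ}}{\delta_{ij}}=\frac{h_k^2}{\|h\|^2\delta_{kj}}\le1.
\]
The indices $k$ with $\delta_{kj}\ge c/2$ contribute at most $2/c$ in total. The others have $M_{jk}^2\ge c^2/2$, so there are boundedly many.

Finally, $\sum_ka_{jk}\mu_k$ differs from $g_j$ by boundedly many terms and is therefore $\lesssim\nu_j$. As $|d_{ij}|\lesssim|a_{ij}|$, these three bounds give
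\[
\Bigl|\sum_ka_{jk}\mu_kd_{iJ}\phi(\delta_{iJ})\Bigr|\lesssim|a_{ij}|\nu_j+\eta\rho_j(\rho_i+\rho_j).
\]
Summing over the discarded pairs $(i,j)$ gives a contribution $\lesssim\sqrt{V\Lambda(\eta)}+\eta r$. The case $\delta_{ik}\le\eta^6$ is symmetric.

\emph{Remaining case.} Only terms with $\delta_{iJ}<\zeta^2$ contribute. For $T=\{i,j,k\}$, every $2\times2$ principal submatrix of $M_{TT}$ has smallest eigenvalue at least $c\eta^6$, while $\lambda_{\min}(M_{TT})<\zeta^2\le c\eta^6/2$. By Weyl's inequality, each row of $M_{TT}$ has an off-diagonal entry of modulus at least $c\eta^6/4$. So $T$ is connected in the graph of such entries, whose degrees are $\lesssim\eta^{-12}$. Each index thus lies in $\lesssim\eta^{-24}$ of these triples.

The unit vector $v=w_{iJ}/\|w_{iJ}\|$ has $\|Mv\|\le\zeta$, and $|d_{iJ}|\lesssim\eta^{-4}|v'Av|$. Summing over these triples gives $\sum d_{iJ}^2\lesssim\eta^{-p}\Lambda(\zeta)$ and $\sum a_{jk}^2\lesssim\eta^{-p}r$. By Cauchy--Schwarz, and collecting all the cases,
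\begin{equation}
|\E[\hat V^\circ]-V|\lesssim\sqrt{V\Lambda(\eta)}+\eta^{-p}\sqrt{V\Lambda(\zeta)}+\eta r.\label{eq:biasbound}
\end{equation}

\subsubsection*{Step 2. Reduction to Gaussian errors}

With $Me$ in place of $\hat u$, the polynomial $D_J$ is quadratic in $e$. It has degree at most one in each of $e_j$ and $e_k$, because $Q_n$ does and $Q_n-D_J$ is free of both. So $\hat V^\circ$ has total degree at most four and degree at most two in each error.

Expand $\hat V^\circ$ in products of the factors $e_l$ and $e_l^2-\sigma_l^2$, with at most one factor for each $l$. Products over different index sets are uncorrelated. Each index set carries at most $16$ products, and their second moments are bounded. The variance is therefore $\lesssim$ the sum of the squared coefficients of the nonconstant products.

For Gaussian errors with the same variances the coefficients are unchanged. The products are then mutually orthogonal, with second moments $\gtrsim1$. So $\Var(\hat V^\circ)$ is at most a constant multiple of its value under Gaussian errors.

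\subsubsection*{Step 3. The variance under Gaussian errors}

Let $U=\sum_{\mathbf i}\gamma_{\mathbf i}\prod_{s=1}^4x^{(s)}_{i_s}$, where each vector $x^{(s)}$ is $y$, $\hat g$ or $Me$. These are affine functions of $e$ whose linear parts have norm at most one. The Gaussian Poincar\'e inequality $\Var(U)\lesssim\E\|\nabla U\|^2$, followed by the Minkowski and H\"older inequalities, gives
\[
\Var(U)\lesssim\sum_{s=1}^4\sum_{l=1}^n\Bigl(\sum_{\mathbf i:\,i_s=l}|\gamma_{\mathbf i}|\prod_{s'\ne s}\|x^{(s')}_{i_{s'}}\|_6\Bigr)^2.
\]
Here $\|y_l\|_6\lesssim1$, $\|(Me)_l\|_6\lesssim1$ and $\|\hat g_l\|_6\lesssim\nu_l$.

Apply this bound to the parts of \eqref{eq:exp}. The first sum has variance $\lesssim\sum_j(\nu_j^2+\nu_j^4)\lesssim V(1+\max_jg_j^2)$. For type (i), the inner sum is $\lesssim\zeta^{-p}\{\nu_l+(F\nu)_l\}$, and $\|F\|\le1$. For types (ii) and (iii) it is $\lesssim\zeta^{-p}G_l$, and $\sum_lG_l^2\lesssim\bar\rho^2r$. Hence
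\begin{equation}
\Var(\hat V^\circ)\lesssim V\bigl(\max_jg_j^2+\zeta^{-p}\bigr).\label{eq:var}
\end{equation}

\subsubsection*{Step 4. The approximation error}

Return to the original errors and substitute $\hat u=Me+\omega$ in \eqref{eq:exp}. We have $\|y_l\|_4\lesssim1$, $\|(Me)_l\|_4\lesssim1$ and $\|\hat g_l\|_4\lesssim\nu_l$. By H\"older's inequality, the expected absolute changes of the individual terms add up to at most a constant times
\[
\sum_j\nu_j^2|\omega_j|+\zeta^{-p}\Bigl\{\sum_{j,k}F_{jk}\nu_j(|\omega_j|+|\omega_k|)+\sum_lG_l(|\omega_l|+\omega_l^2)\Bigr\}.
\]
Cauchy--Schwarz and the bounds on $F$ and $G_l$ then give
\begin{equation}
\E|\hat V-\hat V^\circ|\lesssim\zeta^{-p}\bigl(\sqrt{V\Omega}+\Omega\bigr).\label{eq:approx}
\end{equation}
The first assertion follows from \eqref{eq:biasbound}--\eqref{eq:approx}.

\subsubsection*{Step 5. Separated designs}

In a separated design, $\lambda_{\min}(M_{JJ})$ and $\delta_{iJ}$ are each either zero or at least $c$. If $\delta_{iJ}=0$, then $w_{iJ}'\hat u=0$. So the estimator equals the one with $\eta=\zeta=0$, and we may analyze it at $\eta=c/2$ and $\zeta=\eta^6$. The vectors $v$ used in \eqref{eq:disc} and in Step 1 can now be taken with $Mv=0$, and $h=0$ in \eqref{eq:tail}. The right side of \eqref{eq:biasbound} becomes $\sqrt{V\Lambda(0)}$, which gives the second assertion.

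\subsection{Proof of Theorem \ref{thm:iff}}

\subsubsection*{Step 1. Asymptotic normality}

We show that $(Q_n-\theta)/\sqrt V$ is asymptotically standard normal, uniformly over $\mathcal P_n(\epsilon_n)$. For each $i$, $Q_n$ equals $2\hat g_ie_i$ plus terms free of $e_i$, and $\hat g_i$ is also free of $e_i$. Replace the errors one at a time by Gaussian errors with the same variances. For a test function with bounded third derivative, the total change in expectation is at most a constant times
\[
V^{-3/2}\sum_i\nu_i^3\lesssim\max_i\nu_i/\sqrt V\to0.
\]

With Gaussian errors, diagonalization gives $Q_n-\theta=\sum_l\{2\gamma_l\chi_l+\lambda_l(\chi_l^2-1)\}$, where the $\chi_l$ are independent standard normals and $|\lambda_l|\lesssim1$. The cumulant of order $m\ge3$ is
\[
2^{m-1}(m-1)!\sum_l(\lambda_l^m+m\gamma_l^2\lambda_l^{m-2})=O(V)=o(V^{m/2}).
\]
This proves the claim. Consequently, if $V$ is estimable, the oracle length is attainable.

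\subsubsection*{Step 2. Sufficiency}

Let $\lambda(t)=\limsup_n\Lambda(t)/r$. For fixed thresholds, Theorem \ref{thm:risk} gives
\[
\limsup_n\sup_{\mathcal P_n(\epsilon_n)}\E|\hat V/V-1|\lesssim\sqrt{\lambda(\eta)}+\eta^{-p}\sqrt{\lambda(\zeta)}+\eta.
\]
Under \eqref{eq:S} the right side can be made arbitrarily small by choosing first $\eta$ and then $\zeta$. A diagonal argument yields deterministic sequences of thresholds, which proves (a).

Now let the design be separated. A unit vector $v$ supported on $T$, with $|T|\le3$ and $\|Mv\|\le t$, is within $t/\sqrt c$ of its projection $v^0$ on the null space of $M_{TT}$. So $|v'Av|\le|v^{0\prime}Av^0|+2\|A_{TT}\|t/\sqrt c$. Summing over a disjoint family gives
\[
\Lambda(t)\le2\Lambda(0)+8t^2r/c.
\]
Thus \eqref{eq:S} is equivalent to $\Lambda(0)=o(r)$. The second part of Theorem \ref{thm:risk} covers $\eta=\zeta=0$.

\subsubsection*{Step 3. Necessity}

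Suppose the conclusion of (b) or (c) fails. Along a subsequence, $\Lambda(t_n)/r$ is then bounded away from zero, with $t_n=0$ in case (b) and $t_n\to0$ in case (c). By Step 1 it is enough to show that the oracle length is not attainable. Use the priors of Appendix \ref{app:unb} with $t=t_n$, and take $\epsilon_n=t_n+r^{-1/4}$.

We first check that the priors concentrate on the class. The $v_s$ are orthonormal, so $\sum_s(Av_s)_i^2\le\rho_i^2$. The $\beta_s$ are independent, bounded and centered. Under either prior, therefore,
\[
\E[g_i^4]\lesssim\rho_i^4,\qquad\E[\omega_i^4]\lesssim\Bigl\{\sum_s(Mv_s)_i^2\Bigr\}^2.
\]
It follows that $\E[\max_ig_i^2]\lesssim\sqrt r$ and $\E[\Omega]\lesssim\bar\rho^2\sum_s\|Mv_s\|^2\le n\bar\rho^2t_n^2$. The last quantity is zero in case (b) and $O(rt_n^2)$ in case (c). Since $V\gtrsim r$, Markov's inequality shows that both priors give the class probability tending to one.

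Next, $V$ concentrates under each prior. Putting $\sigma_i^2=1-\mu_i^2$ in \eqref{eq:V} and differentiating gives
\[
\|\nabla_\beta V\|^2\le\|\nabla_\mu V\|^2\lesssim\|g\|^2+\sum_ig_i^4+r,
\]
and the right side has expectation $\lesssim r$. Both priors are products of densities bounded above and below on an interval. They satisfy a Poincar\'e inequality with an absolute constant, so the prior variance of $V$ is $\lesssim r$. Also $V_0\asymp V_1\asymp r$. Hence $V/V_0\to1$ in probability under prior $0$, and $V/V_1\to1$ under prior $1$. By \eqref{eq:gap}, $V_1/V_0\le1-\gamma$ for some fixed $\gamma>0$.

Suppose $\ell_n$ attains the oracle length. Then $\ell_n\le\{1+o_p(1)\}z\sqrt{V_1}$ under prior $1$. The data have the same distribution under prior $0$, so the bound holds there too. But under prior $0$, $(Q_n-\theta)/\sqrt{V_0}$ is asymptotically standard normal by Step 1. The average coverage under that prior is thus asymptotically at most
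\[
2\Phi\bigl(z\sqrt{1-\gamma}\bigr)-1<1-\alpha,
\]
where $\Phi$ is the standard normal distribution function. This contradicts uniform coverage.

\subsection{Proof of Theorem \ref{thm:fast}}

Five products give $\hat g$, $\hat u$ and the $A\xi_l$, and each draw takes four more. Indices $j$ with $\rho_j=0$ can be ignored, because $U_{ji}=K_{jik}=0$ for them. The fractions $K_{jik}/K_T$ add up to one over the orderings of $T$ unless $K_T=0$, and then $U_T=0$ by Lemma \ref{lem:exp}. So the mean of $R$ given $y$ and $\xi=(\xi_1,\xi_2,\xi_3)$ is the total of the last two sums in \eqref{eq:exp}.

Let a superscript $\circ$ again indicate that $Me$ replaces $\hat u$. The bound \eqref{eq:approx} was proved term by term, so it also holds for $\E|\tilde V-\tilde V^\circ|$. It remains to bound $\tilde V^\circ-\hat V^\circ$.

Suppose the errors have $q\in\{4,6\}$ bounded moments, and put $s=q/3$. Each monomial in Lemma \ref{lem:exp} is the product of $y_jy_k$ and two further factors, and $\|y_jy_k\|_q\lesssim1$ by independence. H\"older's inequality and the definitions of the sampling probabilities give
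\begin{align*}
\|U^\circ_{ji}\|_s&\lesssim\zeta^{-p}(|a_{ij}M_{ij}|\nu_j+a_{ij}^2)\lesssim\zeta^{-p}\rho_j\nu_j\,\pi_{i|j},\\
\frac{K_{jik}}{K_T}\|U_T^\circ\|_s&\lesssim\zeta^{-p}K_{jik}\lesssim\zeta^{-p}\rho_j^2\,\pi_{i|j}\pi_{k|ji}.
\end{align*}
Since $\rho_j\le\nu_j$ and $s\le2$, Jensen's inequality yields
\[
\bigl(\E[|R^\circ|^s\mid\xi]\bigr)^{2/s}\lesssim\zeta^{-p}\sum_j\frac{\rho_j^2\nu_j^2}{\pi_j}=\zeta^{-p}\Bigl(\sum_iS_i\Bigr)\sum_j\nu_j^2\frac{\rho_j^2}{S_j}.
\]
Each $S_j/\rho_j^2$ is $\chi^2_3$, so it has mean $3$ and its reciprocal has mean $1$. The right side is therefore $O_p(\zeta^{-p}rV)=O_p(\zeta^{-p}V^2)$.

For independent centered variables and $1\le s\le2$, we have $\E|\sum_lY_l|^s\le2\sum_l\E|Y_l|^s$ (von Bahr and Esseen, 1965). Applying this given $(y,\xi)$ and then averaging over $y$ shows that
\[
\tilde V^\circ-\hat V^\circ=O_p(\zeta^{-p}VN^{1/s-1}).
\]
The exponent of $N$ is $-1/4$ for $q=4$ and $-1/2$ for $q=6$. For fixed thresholds the relative error vanishes as $N\to\infty$, so the diagonal argument for Theorem \ref{thm:iff}(a) applies to $\tilde V$.

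\section{Proofs for Section \ref{sec:app}}

\subsection{Proof of Proposition \ref{prop:diffuse}}

Let $v$ be a sparse unit vector with $v'Mv\le c/2$. Then $\sum_{i\ne j}P_{ij}v_iv_j\ge c/2$, while $\sum_{i\ne j}|v_iv_j|\le2$. So the support of $v$ contains a pair with $|P_{ij}|\ge c/4$. This bounds the size of a disjoint family, and $|v'Av|\le1$ gives the first assertion.

For the second, $\|P-\operatorname{diag}(P_{ii})\|\le1$. After scaling, $r\ge\sum_{i\ne j}P_{ij}^2=\sum_iP_{ii}M_{ii}\ge cK$.

\subsection{Proof of Proposition \ref{prop:group}}

On $m\le3$ members of a group of size $n_h$, the submatrix of $M$ has eigenvalues in $\{1,1-m/n_h\}$. The second value is zero or at least $1/4$, so the design is separated. Each block of $A$ has norm one and contributes $n_h/(n_h-1)\in[1,2]$ to $r$.

Up to sign, the sparse unit vectors in $\col(X)$ are the normalized dummies of the groups of size two or three. Each has $v'Av=1$, so $\Lambda(0)=H_3$. Theorem \ref{thm:iff}(a) and (b) complete the proof.

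\subsection{Proof of Proposition \ref{prop:nuis}}

Let $P_W$ project onto $\col(W)$. Let $v$ be sparse with support $T$, and put $h=(P-P_W)v$. The hypothesis, applied to the contrast $h'\mu$, provides a vector $\tilde h$ that vanishes on $T$ and satisfies $P\tilde h=h$ and $\|\tilde h\|^2\le\kappa\|h\|^2$. Then
\[
0=v'\tilde h=\|h\|^2+(Mv)'M\tilde h,\qquad\|M\tilde h\|^2\le(\kappa-1)\|h\|^2.
\]
Hence $\|h\|^2\le(\kappa-1)\|Mv\|^2$, and so $\|(I-P_W)v\|^2\le\kappa\|Mv\|^2$.

Since $P_WAP_W=0$, we have $v'Av=v'(I+P_W)A(I-P_W)v$. A family in \eqref{eq:Lambda} is orthonormal, so
\[
\sum_s(v_s'Av_s)^2\le\kappa t^2\sum_s\|A(I+P_W)v_s\|^2\le4\kappa t^2r.
\]
With the stated thresholds and $\Omega=0$, every term of the first bound in Theorem \ref{thm:risk} tends to zero.

\subsection{Proof of Proposition \ref{prop:akm}}

Let $v\in\col(X)$ be supported on a set $T$ of at most three observations. On each remaining edge, the worker and firm effects that generate $v$ sum to zero. The firm effects are thus constant on each connected component of the remaining graph. If all firms lie in one component, both estimands vanish at $v$, and so $\Lambda(0)=0$.

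Conversely, suppose deleting $T$ disconnects two firms. On the component of one of them, set the firm effects to $1$ and the worker effects to $-1$, and set all other effects to zero. The resulting $v$ is supported on $T$, and its firm effects have positive variance. So $\Lambda(0)>0$. Theorem \ref{thm:unb} gives both conclusions.

\end{document}
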